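# A Short Proof of the Bias and Variance Formulas for Local Polynomial Fitting in the Semivarying Coefficient Model

Claude

*Autonomous unpublished manuscript*

Zhang, Lee and Song (2002) estimate the constant coefficients of a semivarying coefficient model by averaging local polynomial fits of degree $q$ with bandwidth $h$. Their main theorem gives the conditional bias and variance of this average when $h\to0$ and $nh/\log(1/h)\to\infty$. We derive it from one exact identity and two elementary estimates, without finding the limit of the local design matrices or the covariance of two local fits. We assume smooth coefficient functions, a nondegenerate design with compactly supported index, a bounded symmetric kernel of compact support, and moment and tail conditions weaker than those the original proof uses. An example shows that the tail condition cannot be omitted. The printed bias constant turns out to be zero, and the proof gives a rate for the remainder. The oracle property of the two-stage estimator, at interior points where the error variance is continuous, follows by the triangle inequality.

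*AMS subject classifications:* 62G05; 62G08; 62G20.

*Key words and phrases:* semivarying coefficient model; local polynomial fit; averaging estimator; conditional bias and variance; oracle property.

## 1. INTRODUCTION

Varying coefficient models (Hastie and Tibshirani, 1993) let the coefficients of a linear regression depend on an index $U$; see Fan and Zhang (2008) for a survey. When only some coefficients vary, one obtains the semivarying coefficient model

$$Y=\sum_{j=1}^{p}a_j(U)X_j+\sum_{j=p+1}^{p+m}a_jX_j+\varepsilon. \tag{1.1}$$

Here $\mathbf X=(X_1,\dots,X_{p+m})^T$, $E(\varepsilon\mid U,\mathbf X)=0$ and $\operatorname{Var}(\varepsilon\mid U,\mathbf X)=\sigma^2(U)$.

Zhang, Lee and Song (2002), henceforth ZLS, fit (1.1) locally at each observed index and average the resulting estimates of the constants. Their Theorem 1 gives the conditional bias and variance of the average. Their Theorem 4 shows that the functions can then be estimated as if the constants were known.

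Averages of local fits also appear in Fan, Härdle and Mammen (1998) for additive models, and in Zhang and Wu (2012) for time series. The closest later result is Theorem 5 of Zhang, Fan and Sun (2009). It assumes $nh^4\to0$ and concerns a variant in which the constants too are fitted by local lines. Xia, Zhang and Tong (2004) and Fan and Huang (2005) study different, more efficient estimators. For the ZLS estimator itself, the original proof is the only one we know.

That proof replaces every local design matrix by its limit, relying on the uniform convergence theorem of Mack and Silverman (1982). It then inverts a partitioned matrix of Kronecker products and evaluates a double sum of covariances between local fits. For the two-stage estimator it evaluates two more such expressions, with a technique from Fan and Zhang (1999).

None of these steps is needed. The estimator uses just one column of each inverse design matrix, and the natural candidate for that column does not involve the kernel. An exact identity, (A.4) below, expresses the error of the candidate as a kernel average of nearly centred variables. A one-sided eigenvalue bound and a second moment estimate then give both formulas. Beyond elementary inequalities, they require only Bernstein's inequality and the law of large numbers.

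Two ideas are borrowed. The candidate comes from the partialling out of Frisch and Waugh (1933), whose bias-reducing effect is familiar from Robinson (1988) and Speckman (1988); see also Truquet (2017). That a lower bound on a Gram matrix needs little control of tails is a theme of Koltchinskii and Mendelson (2015) and Oliveira (2016). Uniform eigenvalue bounds for ordinary local polynomials are well known; see, for example, Chhor, Sigalla and Tsybakov (2022).

## 2. THE ESTIMATORS AND THEIR PROPERTIES

Let $(U_k,\mathbf X_k,Y_k)$, $k=1,\dots,n$, be independent copies of $(U,\mathbf X,Y)$, and let $\mathscr D$ consist of all the $U_k$ and $\mathbf X_k$. Let $f$ be the density of $U$ and $I$ its support. Put

$$R(u)=E(\mathbf X\mathbf X^T\mid U=u)=\begin{pmatrix}\Omega(u)&\Omega_{1,2}(u)\\ \Omega_{1,2}^T(u)&\Omega_{2,2}(u)\end{pmatrix},$$

where $\Omega$ is $p\times p$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and

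$$\omega(h)=\sup\{|R(u)-R(v)|:u,v\in I,\ |u-v|\le h\}.$$

For a kernel $K$, let $K_h=K(\cdot/h)/h$, $\mu_i=\int t^iK(t)\,dt$ and $\nu_i=\int t^iK^2(t)\,dt$. Set

$$\Gamma_q=(\mu_{i+j})_{i,j=0}^q,\quad \tilde\Gamma_q=(\nu_{i+j})_{i,j=0}^q,\quad \boldsymbol\mu_q=(\mu_0,\dots,\mu_q)^T,\quad \boldsymbol\alpha_q=(\mu_{q+1},\dots,\mu_{2q+1})^T.$$

The $j$th unit vector, of the length the context requires, is $e_j$.

Conditions (1)–(6) are listed in the Appendix and compared there with those of ZLS. They require fourth moments of $\mathbf X$, finite error variance, $q+1$ continuous derivatives of the coefficient functions, continuous and nondegenerate $f$ and $R$ on a compact support, a bounded symmetric kernel of compact support, and a tail condition. The tail condition holds automatically if $nh_1^2/\log n\to\infty$.

### 2.1. *The Linear Part*

For $j>p$, let $\hat a_{1,j}(u)$ be the value of $b_j$ at the minimum, over all $\beta_{r,l}$ and $b_r$, of

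$$\sum_{k=1}^n\Big\{Y_k-\sum_{r=1}^p\sum_{l=0}^q\beta_{r,l}(U_k-u)^lX_{kr}-\sum_{r=p+1}^{p+m}b_rX_{kr}\Big\}^2K_{h_1}(U_k-u). \tag{2.1}$$

The ZLS estimator is $\hat a_j=n^{-1}\sum_{i=1}^n\hat a_{1,j}(U_i)$.

**THEOREM 1** (ZLS, Theorem 1, with a rate for the bias). *Assume (1)–(6), $h_1\to0$ and $nh_1/\log(1/h_1)\to\infty$. Put $\rho_n=\omega(h_1)+(nh_1)^{-1/2}$. With probability tending to one all $n$ local fits are uniquely defined, and for $j>p$,*

$$\operatorname{bias}(\hat a_j\mid\mathscr D)=O_P(h_1^{q+1}\rho_n)=o_P(h_1^{q+1}),\qquad \operatorname{Var}(\hat a_j\mid\mathscr D)=\frac{M_2+o_P(1)}{n},$$

*where*

$$M_2=E\{\sigma^2(U)\,e_j^TR^{-1}(U)e_j\}.$$

*Moreover, $\sqrt n\,\{\hat a_j-E(\hat a_j\mid\mathscr D)\}$ converges in distribution to $N(0,M_2)$.*

These are the constants of ZLS, although they look different. The vector $\boldsymbol\mu_q$ is the first column of $\Gamma_q$, so $\Gamma_q^{-1}\boldsymbol\mu_q=e_1$. Hence

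$$\mu_{q+1}-\boldsymbol\mu_q^T\Gamma_q^{-1}\boldsymbol\alpha_q=0,\qquad \kappa:=\boldsymbol\mu_q^T\Gamma_q^{-1}\boldsymbol\mu_q=1.$$

The first expression is a factor of their bias constant $M_1$, so $M_1=0$. Their expansion $M_1h_1^{q+1}(1+o_P(1))$ must therefore be read as $h_1^{q+1}(M_1+o_P(1))$, which is what Theorem 1 gives.

Their variance constant is

$$E\big\{\sigma^2e_{j-p}^T\mathbf A^{-1}\big[\Omega_{2,2}+(\kappa^2-2\kappa)\Omega_{1,2}^T\Omega^{-1}\Omega_{1,2}\big]\mathbf A^{-1}e_{j-p}\big\},$$

where $\mathbf A=\Omega_{2,2}-\kappa\,\Omega_{1,2}^T\Omega^{-1}\Omega_{1,2}$ and all functions are evaluated at $U$. Since $\kappa=1$, the square bracket equals $\mathbf A$, and $\mathbf A^{-1}$ is the lower right block of $R^{-1}$. So this constant is our $M_2$.

### 2.2. *The Nonparametric Part*

For $j\le p$, the two-stage estimator $\hat a_{TS,j}(u)$ is the minimizing $\beta_{j,0}$ in (2.1) when each $b_r$ is fixed at $\hat a_r$ and $h_1$ is replaced by a bandwidth $h_3$.

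**THEOREM 2** (ZLS, Theorem 4). *In addition to the assumptions of Theorem 1, let $h_3\to0$ and $h_1=O(h_3)$. Let $u$ be an interior point of $I$ at which $\sigma^2$ is continuous. Then for $j\le p$,*

$$\operatorname{bias}(\hat a_{TS,j}(u)\mid\mathscr D)=h_3^{q+1}\Big\{\frac{e_1^T\Gamma_q^{-1}\boldsymbol\alpha_q}{(q+1)!}\,a_j^{(q+1)}(u)+o_P(1)\Big\},$$

$$\operatorname{Var}(\hat a_{TS,j}(u)\mid\mathscr D)=\frac1{nh_3}\Big\{\frac{\sigma^2(u)}{f(u)}\,e_1^T\Gamma_q^{-1}\tilde\Gamma_q\Gamma_q^{-1}e_1\;e_j^T\Omega^{-1}(u)e_j+o_P(1)\Big\}.$$

ZLS assume $h_1=o(h_3)$. Theorem 2 also allows the same bandwidth in both stages.

## 3. AN EXAMPLE

The tail condition (6) is not in the numbered list of ZLS. It enters their proof, in a stronger form, through the hypotheses of their Lemma 1. The following example shows that the theorem is false without it.

**EXAMPLE 1.** Fix $s>2$ and $\beta\in(1-1/s,1)$, and choose $\gamma$ with $1/\beta-1<\gamma<1/(s-1)$. Let $p=m=1$, let $X_1\equiv1$, and let $U$ be uniform on $[0,1]$. Given $U$, let $X_2$ take each of the values $\pm U^{-\gamma/2}$ with probability $U^\gamma/2$, and be zero otherwise. Take $a_1(u)=\exp(u)$, independent standard normal errors, the Epanechnikov kernel and $h_1=n^{-\beta}$.

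Then $R(u)$ is the identity matrix and $E|X_2|^{2s}=\int_0^1u^{-\gamma(s-1)}du<\infty$. Conditions (1)–(5) hold, as do the numbered conditions of ZLS, and $nh_1/\log(1/h_1)\to\infty$.

With probability tending to one, some $U_i$ lies in $[0,h_1]$. However, the expected number of $k$ with $U_k\le2h_1$ and $X_{k2}\ne0$ is at most $n(2h_1)^{1+\gamma}\to0$. So with probability tending to one, the weighted design at that $U_i$ has a zero column, and $\hat a_2$ is undefined. This also shows that the exponent $s/(s-1)$ in (6b) cannot be lowered.

## 4. FINAL REMARKS

If, in addition to the assumptions of Theorem 1, $R$ is Lipschitz, the bias is $O_P(h_1^{q+2})+o_P(n^{-1/2})$. Then $\sqrt n(\hat a_j-a_j)$ is asymptotically $N(0,M_2)$ whenever $nh_1^{2q+4}\to0$. For local linear fitting this permits the usual bandwidth $h_1\asymp n^{-1/5}$, with no undersmoothing.

## APPENDIX

We use the following conditions.

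1. $E|\mathbf X|^{2s}<\infty$ for some $s\ge2$, and $E\sigma^2(U)<\infty$.
2. The functions $a_1,\dots,a_p$ have $q+1$ continuous derivatives on $I$.
3. The support $I$ is a compact interval, or a finite union of such intervals, and $f$ is continuous and positive on $I$.
4. The matrix $R(u)$ is continuous and positive definite on $I$.
5. The kernel $K$ is a bounded symmetric density with compact support.
6. At least one of the following holds:
   - (a) $\sup_{u\in I}E(|\mathbf X|^2\,1\{|\mathbf X|^2>T\}\mid U=u)\to0$ as $T\to\infty$;
   - (b) $nh_1^{s/(s-1)}/\log n\to\infty$.

ZLS state their conditions near a point $u$. We read them at every point of $I$, since $\hat a_j$ averages over all of $I$, and we read their $\log h_1$ as $|\log h_1|$. Their formulas presuppose that $R$ is invertible, and $M_2$ is finite exactly when $E\sigma^2(U)$ is.

Their Lemma 1 needs a bounded Lipschitz kernel. Applied to the products $X_iX_j$, it also needs $\sup_uf(u)E(|X_iX_j|^s\mid U=u)<\infty$, which implies (6a), and $n^{2\epsilon-1}h_1\to\infty$ for some $\epsilon<1-1/s$, which implies (6b). Thus the original proof requires both alternatives in (6), and ours requires either one.

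**Notation.** Rescaling $K$ and the bandwidths, we may assume that $K$ vanishes outside $[-1,1]$. Write $h=h_1$. The letter $C$ denotes constants independent of $n,i,k$, and $\succeq$ is the positive semidefinite order.

For $x\in\mathbb R^{p+m}$, let $x_*$ consist of its first $p$ coordinates. Define the matrix $P(t)$ by

$$P(t)x=(x^T,\ tx_*^T,\ \dots,\ t^qx_*^T)^T,$$

and put

$$P_{ik}=P\Big(\frac{U_k-U_i}{h}\Big),\qquad \hat f_i=\frac1n\sum_kK_h(U_k-U_i),\qquad w_{ik}=\frac{K_h(U_k-U_i)}{n\hat f_i}.$$

The weights satisfy $\sum_kw_{ik}=1$, and we denote their column sums by $c_k=\sum_iw_{ik}$. Whenever $w_{ik}\neq0$, we have $|U_k-U_i|\le h$ and $|P_{ik}|\le C$.

Reordering the regressors and rescaling the polynomial terms does not change $\hat a_{1,j}$. So the fit at $U_i$ is the regression of $Y_k$ on $P_{ik}\mathbf X_k$ with weights $w_{ik}$. Its design matrix is

$$S_i=\sum_kw_{ik}P_{ik}\mathbf X_k\mathbf X_k^TP_{ik}^T.$$

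**A truncation level.** Since $\log n=\log(nh)+\log(1/h)$, the bandwidth assumptions give $nh/\log n\to\infty$. Condition (6) is used only to supply $T=T_n\to\infty$ such that

$$\frac{nh}{T\log n}\to\infty,\qquad \sup_u\frac1hE\big(|\mathbf X|^2\,1\{|\mathbf X|^2>T,\ |U-u|\le h\}\big)\to0. \tag{A.1}$$

Under (6a), take $T=(nh/\log n)^{1/2}$. Under (6b), take $T=h^{-1/(s-1)}$; the supremum is then at most $E(|\mathbf X|^{2s}1\{|\mathbf X|^2>T\})\to0$.

**LEMMA 1.** *Under the assumptions of Theorem 1, with probability tending to one,*

$$w_{ik}\le \frac C{nh},\qquad c_k\le C,\qquad |S_i^{-1}|\le C\qquad\text{for all } i,k. \tag{A.2}$$

*Also, $n^{-1}\sum_k|c_k-1|=o_P(1)$.*

*Proof.* We use Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2) in the following form. If $Z_1,\dots,Z_N$ are i.i.d. with $|Z_1|\le b$ and $E|Z_1|\le v$, so that $\operatorname{Var}Z_1\le bv$, then

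$$\Pr(|\bar Z-EZ_1|>\eta)\le2\exp\Big\{-\frac{N\eta^2}{2b(v+\eta)}\Big\}.$$

Given $U_i$, apply this over $k\ne i$ to $K_h(U_k-U_i)$ and to each entry of

$$K_h(U_k-U_i)\,P_{ik}\mathbf X_k\mathbf X_k^TP_{ik}^T\,1\{|\mathbf X_k|^2\le T\}.$$

We may take $b=CT/h$ and, since $f$ and $R$ are bounded, $v=C$. For fixed $\eta$, each probability is $o(1/n)$ by (A.1), so a union bound covers all $i$. The term $k=i$ contributes $O(T/(nh))=o(1)$ to the average.

Truncation changes the expectations by $o(1)$, by (A.1), and it removes only positive semidefinite terms from $\hat f_iS_i$. Therefore, uniformly in $i$,

$$\hat f_i=\int K(t)f(U_i+th)\,dt+o_P(1),$$

$$\hat f_iS_i\succeq\int K(t)P(t)\,(fR)(U_i+th)\,P(t)^Tdt-o_P(1)\,\mathrm{Id},$$

where $f$ and $fR$ are zero outside $I$.

For small $h$, the point $U_i+th$ lies in $I$ for all $t\in J$, where $J$ is one of $[-1,0]$ and $[0,1]$. By symmetry $\int_JK=1/2$, so the first integral lies between $\frac12\min_If$ and $\max_If$. The second dominates a fixed positive multiple of $\int_JKPP^T$. That matrix is positive definite, because $P(t)^Tz$ is a nonzero vector polynomial in $t$ for every $z\ne0$. This gives $1/C\le\hat f_i\le C$ and the first and third bounds in (A.2).

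By symmetry again, $c_k=\sum_iw_{ki}\,\hat f_k/\hat f_i$. This is a weighted average of ratios $\hat f_k/\hat f_i$ with $|U_i-U_k|\le h$. The ratios are bounded, so $c_k\le C$. They are uniformly $1+o_P(1)$ when $U_k$ is at least $2h$ from the boundary of $I$. The remaining $k$ form a fraction $O_P(h)$ of the sample, which proves the last assertion. ∎

**LEMMA 2.** *Under the assumptions of Theorem 1, let $B_{ik}$ be matrices of fixed size that depend only on $U_1,\dots,U_n$, with $|B_{ik}|\le C$ whenever $w_{ik}\ne0$. Then*

$$\frac1n\sum_i\Big|\sum_kw_{ik}B_{ik}\{\mathbf X_k\mathbf X_k^T-R(U_i)\}\Big|^2=O_P(\rho_n^2).$$

*Proof.* Replacing $R(U_i)$ by $R(U_k)$ changes each inner sum by at most $C\omega(h)$. After this replacement, its terms are independent and centred given $U_1,\dots,U_n$. The first two bounds in (A.2) depend only on these variables. When they hold, the conditional expectation of the modified left side is at most

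$$\frac Cn\sum_{i,k}w_{ik}^2E(|\mathbf X_k|^4\mid U_k)\le\frac C{nh}\cdot\frac1n\sum_kE(|\mathbf X_k|^4\mid U_k)=O_P\Big(\frac1{nh}\Big).$$

Markov's inequality, applied conditionally, finishes the proof. ∎

***Proof of Theorem 1.*** We work on the event (A.2), which is determined by $\mathscr D$. Fix $j>p$ and put $g_i=R^{-1}(U_i)e_j$. The fit at $U_i$ uses the column $S_i^{-1}P(0)e_j$, and our candidate for it is $P(0)g_i$. Let

$$\delta_i=S_i^{-1}P(0)e_j-P(0)g_i,$$

so that $|\delta_i|\le C$. Since $P(t)^TP(0)$ is the identity matrix, the least squares formula reads

$$\hat a_{1,j}(U_i)=\sum_kw_{ik}\,Y_k\,\mathbf X_k^T(g_i+P_{ik}^T\delta_i). \tag{A.3}$$

Because $j>p$, the vector $P(t)e_j$ does not depend on $t$. Hence $P(0)e_j=\sum_kw_{ik}P_{ik}R(U_i)g_i$. On the other hand, $S_iP(0)g_i=\sum_kw_{ik}P_{ik}\mathbf X_k\mathbf X_k^Tg_i$. Subtracting gives the exact identity

$$S_i\delta_i=-\sum_kw_{ik}P_{ik}\{\mathbf X_k\mathbf X_k^T-R(U_i)\}\,g_i. \tag{A.4}$$

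By (A.2) and Lemma 2,

$$\frac1n\sum_i|\delta_i|^2=O_P(\rho_n^2). \tag{A.5}$$

*The bias.* Let $\mathbf a(u)$ be the vector of all $p+m$ coefficients. Let $\Delta_{ik}$ be the remainder in the Taylor expansion of $\mathbf a(U_k)$ about $U_i$ to degree $q$. Then $|\Delta_{ik}|\le Ch^{q+1}$ whenever $w_{ik}\ne0$. Since $a_j$ is constant,

$$\Delta_{ik}^TR(U_i)g_i=\Delta_{ik}^Te_j=0.$$

Least squares reproduces the polynomial part exactly. So the conditional bias of (A.3) is obtained by replacing $Y_k$ with $\Delta_{ik}^T\mathbf X_k$, and

$$\operatorname{bias}(\hat a_j\mid\mathscr D)=\frac1n\sum_{i,k}w_{ik}\Delta_{ik}^T\{\mathbf X_k\mathbf X_k^T-R(U_i)\}g_i+\frac1n\sum_{i,k}w_{ik}\Delta_{ik}^T\mathbf X_k\mathbf X_k^TP_{ik}^T\delta_i.$$

The first term is $O_P(h^{q+1}\rho_n)$, by the Cauchy–Schwarz inequality and Lemma 2 with $B_{ik}=h^{-q-1}\Delta_{ik}^T$. By the Cauchy–Schwarz inequality and (A.5), the second is at most, in absolute value,

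$$Ch^{q+1}\Big(\frac1n\sum_i|\delta_i|^2\Big)^{1/2}\Big(\frac1n\sum_kc_k|\mathbf X_k|^4\Big)^{1/2}=O_P(h^{q+1}\rho_n).$$

*The variance.* Average (A.3) over $i$ and collect the coefficient of each $Y_k$:

$$\hat a_j=\frac1n\sum_k(L_k^T\mathbf X_k)Y_k,\qquad L_k=\sum_iw_{ik}(g_i+P_{ik}^T\delta_i).$$

By (A.2), $|L_k|\le C$. Since $R^{-1}$ is bounded, $|g_i-g_k|\le C\omega(h)$ whenever $w_{ik}\ne0$. Thus Lemma 1 and (A.5) give

$$\frac1n\sum_k|L_k-g_k|\le\frac Cn\sum_k|c_k-1|+C\omega(h)+\frac Cn\sum_i|\delta_i|=o_P(1).$$

The variables $\zeta_k=\sigma^2(U_k)|\mathbf X_k|^2$ are i.i.d. with mean $E\{\sigma^2(U)\operatorname{tr}R(U)\}<\infty$. It follows that

$$\frac1n\sum_k|L_k-g_k|\,\zeta_k=o_P(1). \tag{A.6}$$

Indeed, for fixed $M$, the terms with $\zeta_k\le M$ contribute $o_P(1)$. The others contribute at most $Cn^{-1}\sum_k\zeta_k1\{\zeta_k>M\}$, whose mean tends to zero as $M\to\infty$.

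By (A.6) and the law of large numbers,

$$n\operatorname{Var}(\hat a_j\mid\mathscr D)=\frac1n\sum_k\sigma^2(U_k)(L_k^T\mathbf X_k)^2=\frac1n\sum_k\sigma^2(U_k)(g_k^T\mathbf X_k)^2+o_P(1)=M_2+o_P(1),$$

because $E\{(g_k^T\mathbf X_k)^2\mid U_k\}=e_j^TR^{-1}(U_k)e_j$.

Finally, (A.6) shows that $n^{-1/2}\sum_k(L_k-g_k)^T\mathbf X_k\varepsilon_k$, which is conditionally centred, has conditional variance $o_P(1)$. Hence

$$\sqrt n\,\{\hat a_j-E(\hat a_j\mid\mathscr D)\}=n^{-1/2}\sum_kg_k^T\mathbf X_k\varepsilon_k+o_P(1),$$

and the central limit theorem for i.i.d. variables gives the last assertion. ∎

***Proof of Theorem 2.*** Now write $h=h_3$ and $t_k=(U_k-u)/h$. Since $h_1=O(h_3)$, this bandwidth also satisfies $nh/\log n\to\infty$ and (6). It therefore has a truncation level $T$ as in (A.1).

If $\phi$ is bounded and vanishes outside $[-1,1]$, and $\psi$ is continuous at $u$, then

$$\frac1{nh}\sum_k\phi(t_k)\psi(U_k)\mathbf X_k\mathbf X_k^T=f(u)\psi(u)R(u)\int\phi+o_P(1). \tag{A.7}$$

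Indeed, the mean of the left side converges to the stated limit. By (A.1), the terms with $|\mathbf X_k|^2>T$ have total expected norm $o(1)$, and the sum of the others has entries of variance $O(T/(nh))=o(1)$.

Put $D_k=(1,t_k,\dots,t_k^q)^T\otimes\mathbf X_{k*}$ and

$$G=\frac1{nh}\sum_kK(t_k)D_kD_k^T,\qquad v_k=\frac{K(t_k)}{nh}(e_1\otimes e_j)^TG^{-1}D_k.$$

By (A.7), $G\to f(u)\,\Gamma_q\otimes\Omega(u)$ in probability, and this limit is invertible. By linearity,

$$\hat a_{TS,j}(u)=\hat a_{o,j}(u)-\sum_{r>p}\tau_r(\hat a_r-a_r),\qquad \tau_r=\sum_kv_kX_{kr}, \tag{A.8}$$

where $\hat a_{o,j}(u)=\sum_kv_k\{\mathbf X_{k*}^T\mathbf a_*(U_k)+\varepsilon_k\}$ is the estimator that uses the true constants.

The bias and variance of $\hat a_{o,j}(u)$ are known (Zhang and Lee, 2000); we include the calculation. Uniformly over $|t_k|\le1$, the Taylor remainder of $\mathbf a_*(U_k)$ about $u$ is $h^{q+1}\{t_k^{q+1}\mathbf a_*^{(q+1)}(u)/(q+1)!+o(1)\}$. So (A.7) gives, in probability and with $\Omega=\Omega(u)$,

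$$h^{-q-1}\operatorname{bias}(\hat a_{o,j}(u)\mid\mathscr D)\to(e_1\otimes e_j)^T(\Gamma_q\otimes\Omega)^{-1}(\boldsymbol\alpha_q\otimes\Omega)\frac{\mathbf a_*^{(q+1)}(u)}{(q+1)!},$$

$$nh\operatorname{Var}(\hat a_{o,j}(u)\mid\mathscr D)=nh\sum_kv_k^2\sigma^2(U_k)\to\frac{\sigma^2(u)}{f(u)}(e_1\otimes e_j)^T\big(\Gamma_q^{-1}\tilde\Gamma_q\Gamma_q^{-1}\otimes\Omega^{-1}\big)(e_1\otimes e_j).$$

These limits are the constants in the theorem.

Each $\tau_r$ is determined by $\mathscr D$ and is $O_P(1)$ by (A.7). By Theorem 1, the sum over $r$ in (A.8) therefore has conditional mean $o_P(h_1^{q+1})=o_P(h^{q+1})$ and conditional standard deviation $O_P(n^{-1/2})=o_P((nh)^{-1/2})$. By linearity of the mean and the triangle inequality for standard deviations, it changes neither limit. ∎
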